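# On a Fundamental Lemma for Moments and the Degree of Excitation It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic fundamental lemma of Pan, Ou, and Faulwasser represents random trajectories by attaching random weights to the windows of one recorded trajectory. We ask how rich the recorded inputs and disturbances must be for deterministic weights to reproduce all moments up to degree $d$. For controllable linear systems with $n$ states and exact input-disturbance-output data, it suffices that the monomials of degree at most $\binom{n+d}{n+1}$ in sufficiently long input-disturbance windows be linearly independent along the record. For second moments this degree is $n+2$. No smaller degree works for all such systems, however long the windows. For every $d\ge2$ the bound is exact when there are more than $\binom{n+d}{n}$ input and disturbance channels. With the dimensions and the horizon fixed, the least sufficient degree is instead $\Theta(d\log d)$.

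## I. Introduction

The fundamental lemma of Willems et al. [1] turns a condition on the input alone into a guarantee for every controllable Linear Time-Invariant (LTI) system. If the input is persistently exciting of order $t+n$, where $n$ is the state dimension, then the recorded windows of length $t$ span all trajectories of that length. The unknown dynamics thus cost $n$ additional orders of excitation, and this cost cannot be reduced [2], [3].

Pan, Ou, and Faulwasser [4] use Polynomial Chaos Expansions (PCEs) to carry the lemma over to stochastic systems with recorded disturbances. Every random trajectory is a combination of recorded windows with random weights; see [5] for a version in terms of probability laws. They also point out two obstacles. Deterministic weights on Hankel matrices of random variables need not generate all trajectories [4, Example 1], and higher moments do not obey the dynamics of the realizations [4, Remark 2].

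These observations suggest a question. When do deterministic weights on the recorded windows reproduce the *moments* of every random trajectory, up to degree $d$? This is exactly the property needed to propagate uncertainty through a polynomial cost or output whose values are recorded but whose coefficients are unknown. It amounts to a rank condition on monomials of the data.

Such rank conditions are common. They are assumed in least-squares Q-learning [6] and in data-driven control of polynomial systems [7]. They have been established for particular inputs: multilevel sequences for Volterra filters with finite memory [8], designed experiments for certain nonlinear classes [9], and Gaussian inputs for quadratic regressors [10]. To our knowledge, it has not been asked which polynomial *degree* of excitation of the input guarantees them for all controllable systems.

One might expect degree $d$ to suffice once the order is large enough. This is false for every $d\ge 2$. We prove the following results.

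1) Excitation of degree $\binom{n+d}{n+1}$ and order $t+\binom{n+d}{n}-1$ is sufficient.
2) For $d=2$, the least sufficient degree is exactly $n+2$, for any horizon and any number of channels.
3) For $d\ge2$ and more than $\binom{n+d}{n}$ channels, the degree in 1) is the least possible. At that degree, so is the order.
4) With the other parameters fixed, the least degree grows linearly in $n$ (for $d\ge2$) and like $d\log d$ in $d$.

Section II formulates the problem. Section III derives the representation of moments and proves 1). Section IV states the optimality results, whose proofs are in the appendices. Section V gives two examples, and Section VI lists open questions.

*Notation.* We write $\mathbb N=\{0,1,\dots\}$ and $z_{[k,l]}$ for the stacked samples $z_k,\dots,z_l$. For $\alpha\in\mathbb N^n$, $|\alpha|$ is the sum of its entries, $\|\alpha\|$ is its Euclidean norm, and $x^\alpha$ is the associated monomial. Recorded signals carry a bar. Throughout, $n,m,t,d\ge1$ and
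$$M\doteq\binom{n+d}{n},\qquad \Delta\doteq\binom{n+d}{n+1}=\sum_{|\alpha|\le d}(d-|\alpha|).$$
The last equality holds because the sum equals $\sum_{i=0}^{d-1}\binom{n+i}{n}$.

## II. Problem Statement & Preliminaries

### A. Stochastic Systems and Recorded Data

As in [4], the plant is
$$X_{k+1}=AX_k+BU_k+EW_k,\qquad Y_k=CX_k+DU_k, \tag{1}$$
with $n$ states and with $(A,B_v)$ controllable, where $B_v\doteq[B\ E]$. The input and the disturbance form the exogenous signal $v=(u,w)$, which has $m$ channels. We put $z=(v,y)$.

The realization trajectories $z_{[0,t-1]}$ of (1) form a subspace $\mathcal B_t$. A *random trajectory* is a random vector that lies in $\mathcal B_t$ almost surely. Causality and the law of the disturbance are further constraints, which can be imposed separately.

A *record* is one realization trajectory $\bar z_{[0,T-1]}$, known without error, with an underlying state sequence $\bar x$. We make no assumption on its initial state or on how $\bar v$ was generated.

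### B. Primer on Polynomial Excitation

Let $\Phi_d$ stack a basis of the polynomials of degree at most $d$ in its argument, constants included. Monomials and orthogonal polynomial bases serve equally well. Define the lifted Hankel matrix
$$\mathcal H_t^d(\bar z)\doteq\begin{bmatrix}\Phi_d(\bar z_{[0,t-1]})&\cdots&\Phi_d(\bar z_{[T-t,T-1]})\end{bmatrix}.$$

**Definition 1 (Degree of excitation).** The signal $\bar v$ is persistently exciting of order $\ell$ and degree $r$ if $\mathcal H_\ell^r(\bar v)$ has full row rank. Equivalently, no nonzero polynomial of degree at most $r$ vanishes on all its windows of length $\ell$. □

This property is inherited by smaller orders and smaller degrees.

**Definition 2 (Informative record).** A record is $d$-informative if every polynomial of degree at most $d$ that vanishes on all its windows of length $t$ vanishes on $\mathcal B_t$. □

**Problem 1 (Least degree of excitation).** Fix $n,m,t,d$. Call $(\ell,r)$, with $\ell\ge t$, *sufficient* if for every controllable system (1) with $n$ states and $m$ exogenous channels, every record with $\bar v$ persistently exciting of order $\ell$ and degree $r$ is $d$-informative. Determine
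$$r^\star(n,m,t,d)\doteq\min\{r:\ (\ell,r)\text{ is sufficient for some }\ell\}.\qquad\square$$

An *annihilator* of a record is a nonzero polynomial $P$ on $\mathbb R^{n+mt}$, of degree at most $d$, such that
$$P(\bar x_k,\bar v_{[k,k+t-1]})=0,\qquad 0\le k\le T-t.$$

**Lemma 1 (Reduction to input-state data).** A record without an annihilator is $d$-informative. If $Y=X$, the converse holds. □

*Proof.* The linear map $(x_0,v_{[0,t-1]})\mapsto z_{[0,t-1]}$ has image $\mathcal B_t$. Composing it with a polynomial that violates Definition 2 gives an annihilator. If $Y=X$, then $x_0$ and $v_{[0,t-1]}$ are free coordinates of $\mathcal B_t$, so an annihilator itself violates Definition 2. ∎

## III. Data-Driven Representation of Moments

### A. Moments via Deterministic Weights

**Lemma 2 (Moment representation).** Let $d\ge2$. The following statements are equivalent.

1) The record is $d$-informative.
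2) A random vector $\widetilde Z$ with finite moments of degree $d$ is a random trajectory if and only if some $g\in\mathbb R^{T-t+1}$ satisfies
$$\mathcal H_t^d(\bar z)\,g=\mathbb E[\Phi_d(\widetilde Z)].\qquad\square \tag{2}$$

*Proof.* Statement 1) says that $\Phi_d(\zeta)$ lies in the column space of $\mathcal H^d_t(\bar z)$ for all $\zeta\in\mathcal B_t$. This follows from 2) by taking $\widetilde Z$ constant.

Now assume 1). For a random trajectory, $\Phi_d(\widetilde Z)$ lies in the column space almost surely, and so does its mean. Conversely, let (2) hold and let $\lambda$ be a linear form vanishing on $\mathcal B_t$. Then
$$\mathbb E[\lambda(\widetilde Z)^2]=\sum_k g_k\,\lambda(\bar z_{[k,k+t-1]})^2=0.$$
Hence $\widetilde Z\in\mathcal B_t$ almost surely. ∎

An informative record therefore supplies the nodes of an exact cubature formula, with signed weights, for every random trajectory. The same holds for PCE coefficients.

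**Corollary 1 (Propagation through unknown polynomials).** Let $c$ be a polynomial of degree at most $d$ whose values $\bar c_k=c(\bar z_{[k,k+t-1]})$ are measured along a $d$-informative record. Let $\widetilde Z\in\mathcal L^{2d}$ be a random trajectory and $\{\phi^j\}$ an orthonormal basis of $\mathcal L^2$. Then
$$\mathcal H_t^d(\bar z)\,\mathsf g^j=\mathbb E[\Phi_d(\widetilde Z)\phi^j]$$
is solvable, and for any solution the $j$-th PCE coefficient of $c(\widetilde Z)$ is $\sum_k\bar c_k\mathsf g^j_k$. □

*Proof.* The right-hand side lies in the column space, as above. Multiply the equation by the row of coefficients of $c$ in the basis $\Phi_d$. ∎

Informativity cannot be dropped. Without it, two polynomials agree on the record and differ on some trajectory.

### B. Fundamental Lemma for Moments

Treat the entries of $x,v_0,v_1,\dots$ as indeterminates. Let $\sigma$ be the substitution $x\mapsto Ax+B_vv_0$, $v_i\mapsto v_{i+1}$. For a polynomial $P(x,v_{[0,t-1]})$, put
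$$P_j\doteq\sigma^jP=P\Big(A^jx+\sum_{i<j}A^{j-1-i}B_vv_i,\ v_{[j,j+t-1]}\Big). \tag{3}$$
Suppose that $P$ is an annihilator and that
$$Q(v_{[0,\ell-1]})=\sum_{j=0}^{\ell-t}\lambda_j(x,v_{[0,\ell-1]})\,P_j \tag{4}$$
with polynomials $\lambda_j$. Evaluation at $(\bar x_k,\bar v_{[k,k+\ell-1]})$ shows that $Q$ vanishes on every window of $\bar v$ of length $\ell$. Our task is thus to eliminate $x$ while keeping $Q$ nonzero and of small degree.

**Theorem 1 (Fundamental lemma for moments).** Let $(A,B_v)$ be controllable. If $\bar v$ is persistently exciting of order $t+M-1$ and degree $\Delta$, then the record has no annihilator. In particular, it is $d$-informative, and for $d\ge2$ the representation (2) holds. □

*Proof.* Suppose that $P$ is an annihilator. Let $\mathbb K$ be the field of rational functions of $v_0,v_1,\dots$. The substitution $\sigma$ extends to $\mathbb K[x]$. Every $P_j$ has degree at most $d$ in $x$, so all $P_j$ lie in a $\mathbb K$-vector space of dimension $M$.

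Let $\rho\le M$ be the first index for which $P_\rho$ belongs to
$$\mathcal V\doteq\operatorname{span}_{\mathbb K}\{P_0,\dots,P_{\rho-1}\}.$$
Since $\sigma(\sum_j\lambda_jP_j)=\sum_j\sigma(\lambda_j)P_{j+1}$, we have $\sigma\mathcal V\subseteq\mathcal V$. Thus $\mathcal V$ contains every $P_j$.

We claim that $1\in\mathcal V$. The generators of $\mathcal V$ do not involve $v_i$ for $i\ge\rho+t-1$. Hence differentiation with respect to these variables maps $\mathcal V$ into itself. Take $j=\rho+t-1+n$. By controllability, the variables $v_{j-n},\dots,v_{j+t-1}$ can move the argument of $P$ in (3) in any direction of $\mathbb R^{n+mt}$. Therefore $\sigma^j(\partial P)\in\mathcal V$ for every iterated partial derivative $\partial P$. One such derivative is a nonzero constant, which proves the claim.

Write $P_j=\sum_{|\alpha|\le d}\Gamma_{j\alpha}(v)x^\alpha$ for $0\le j<\rho$. Then $\deg\Gamma_{j\alpha}\le d-|\alpha|$, and $\Gamma$ has rank $\rho$ over $\mathbb K$. Let $Q$ be a nonzero $\rho\times\rho$ minor of $\Gamma$. It satisfies
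$$\deg Q\le\sum_{|\alpha|\le d}(d-|\alpha|)=\Delta.$$
By the claim, $1=\sum_{j<\rho}\lambda_jP_j$ with $\lambda_j\in\mathbb K$. Compare the coefficients of the monomials selected by the minor. Cramer's rule shows that each $Q\lambda_j$ is a polynomial in $v_{[0,\rho+t-2]}$. Thus $Q=\sum_{j<\rho}(Q\lambda_j)P_j$ has the form (4) with $\ell=t+M-1$. This contradicts the excitation assumption. ∎

### C. Discussion

For $d=1$, Theorem 1 asks for order $t+n$ and degree one. This is the condition of [1] with a row of ones appended, the notion of excitation used for affine systems in [11].

**Remark 1 (Why the degree increases).** For $d=1$, the coefficients of $x$ in (3) are constants, so constant multipliers eliminate the state. For $d\ge2$, products of states and inputs appear, and the multipliers must in general depend on the input. Elimination over rational functions of the input is familiar from state-affine realization theory [12]. The additional points here are that controllability forces $1\in\mathcal V$, and that the resulting degree is optimal. □

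**Remark 2 (Scope).** Theorem 1 certifies an exogenous signal for all controllable plants and all initial states at once. It requires $T\ge\ell-1+\binom{m\ell+\Delta}{\Delta}$ with $\ell=t+M-1$, which is large. A particular record can be informative with far fewer samples. Moreover, if the polynomial $c$ in Corollary 1 is known, the linear lemma of [4] is enough. □

## IV. The Least Degree of Excitation

### A. Exact Values and Growth Rates

**Theorem 2 (Least sufficient degree).** Let $d\ge2$ and $r^\star=r^\star(n,m,t,d)$.

(i) If $d=2$, then $r^\star=n+2$ for all $m$ and $t$.

(ii) If $m>M$, then $r^\star=\Delta$. Moreover, $(\ell,\Delta)$ is sufficient if and only if $\ell\ge t+M-1$.

(iii) There is an absolute constant $c_0>0$ such that, with $\kappa\doteq\min\{n+t,d^2\}$,
$$\max\{(n+1)(d-1)+1,\ c_0\,d\ln d\}\ \le\ r^\star\ \le\ 3dm\big(t+\kappa n(1+\ln d)\big).$$
Hence $r^\star=\Theta(n)$ for fixed $m,t,d$, and $r^\star=\Theta(d\log d)$ for fixed $n,m,t$. □

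Appendix A proves the upper bound in (iii), Appendix B the lower bounds, and Appendix C part (ii). Part (i) follows from Theorem 1 and the first lower bound in (iii), since both equal $n+2$ when $d=2$.

### B. Degree versus Amplitude Levels

In the linear lemma, the inputs that work for all controllable systems are exactly those that are persistently exciting of order $t+n$ [3]. The next result shows that no such characterization exists for $d\ge2$. It carries the $d+1$ amplitude levels of [8] over to systems with infinite memory and unknown initial state.

**Proposition 1 (Few levels suffice).** Let $S\subset\mathbb R$ have $d+1$ elements, and let $(A,B_v)$ be controllable. If every word of length $M(n+t)$ over $S^m$ occurs in $\bar v$, then the record is $d$-informative. □

*Proof.* Suppose that $P$ is an annihilator. We build a word from blocks of length $n+t$. Let $p_i(x)$ be the value of $P$ on the last $t$ samples of block $i$, as a polynomial in the state $x$ at the start of the word.

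Fix the first $i-1$ blocks. Then $p_i$ depends on block $i$ polynomially, with degree at most $d$. By interpolation, the real span of the possible $p_i$ is the same whether the entries of this block range over $S$ or over $\mathbb R$. It therefore contains all derivatives with respect to the block. By controllability it contains $1$, as in the proof of Theorem 1.

Consequently, while $1\notin\operatorname{span}\{p_1,\dots,p_{i-1}\}$, some choice of block $i$ enlarges this span. After at most $M$ blocks the span contains $1$. The resulting word occurs in $\bar v$, and all $p_i$ vanish at the state where it starts. This is a contradiction. ∎

A signal with values in $S^m$ is never persistently exciting of degree $d+1$. On the other hand, $r^\star\ge2d-1\ge d+1$ for $d\ge2$. Thus every sufficient pair $(\ell,r)$ excludes some signals that work for all controllable systems.

## V. Examples

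### A. Scalar Dynamics

Take the plant $X_{k+1}=2X_k+U_k+W_k$ from [4], with $Y=X$, $t=1$, and $d=2$. Let $\bar x$ run through all sign patterns in $\{-1,1\}^{\ell+1}$, each combined with all words of $\bar u$ in $\{0,1,2\}^\ell$. The dynamics then determine $\bar w$.

Apply Appendix B to the channels $s=u+w$ and $u$. It shows that $(\bar u,\bar w)$ is persistently exciting of order $\ell$ and degree two, however large $\ell$ is. Nevertheless $\bar x_k^2=1$ throughout. The stage costs $x^2+u^2$ and $1+u^2$ produce identical data, and (2) has no solution even for the zero trajectory.

The defect becomes visible in degree three. For $P=x^2-1$, the determinant in the proof of Theorem 1 is a nonzero multiple of
$$s_0s_1(2s_0+s_1)+3s_0-6s_1,$$
and this cubic vanishes on all consecutive pairs of recorded samples.

### B. Quadratic Regressors

Least-squares Q-learning for a disturbance-free plant requires the quadratic monomials of $(\bar x_k,\bar u_k)$ to be linearly independent along the record [6]. By Theorem 1, this holds for every controllable plant if $\bar u$ is persistently exciting of order $\binom{n+2}{2}$ and degree $n+2$.

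Degree $n+1$ fails at every order, even though these regressors are homogeneous. Indeed, take $S=\{-1,1\}$ in the first construction of Appendix B. Then $f_1^2-f_0^2$ is a nonzero quadratic form in $(x_0,u_0)$ that vanishes along the record.

## VI. Conclusions and Outlook

For controllable LTI systems and exact input-disturbance-output data, deterministic weights on one record represent the moments of all random trajectories, provided the exogenous signal is exciting of sufficient order and degree. Unlike in the linear lemma, the unknown dynamics raise the required degree, and a higher order cannot compensate. We found the least degree exactly for second moments and for systems with many channels. With few channels, we determined its growth in $n$ and in $d$ separately.

Three questions remain open: 1) the exact degree for $d\ge3$ and few channels, 2) the least order for few channels, and 3) quantitative versions for noisy outputs or estimated disturbances.

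## Appendices

### A. Proof of the Upper Bound in Theorem 2(iii)

We obtain (4) from the classical dimension count of elimination theory. Set
$$s=\lceil n\ln d\rceil,\quad q=n+s,\quad \ell=t+(q-1)\kappa,\quad R=m\ell,\quad r=3dR.$$
Since $q-1\le n(1+\ln d)$, it is enough to show that $(\ell,r)$ is sufficient. Suppose that $\bar v$ is exciting of this order and degree and that $P$ is an annihilator. Note that $P$ is nonconstant.

By the Brunovský form [13], a controllable system becomes $m$ shift registers of lengths $\nu_i\ge0$, with $\sum_i\nu_i=n$, after feedback and changes of state and input coordinates. Hence there are linear forms $f_{i,k}=\sigma^kf_{i,0}$ such that, for every $\ell'\ge1$,
$$\{f_{i,k}:\ 1\le i\le m,\ 0\le k<\nu_i+\ell'\}$$
is a basis of the linear forms in $(x,v_{[0,\ell'-1]})$. Order these variables by $(k,i)$, and order monomials by degree and then lexicographically. If $\mu$ is the leading monomial of $P$, then $\sigma^j\mu$ is that of $P_j$.

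The monomial $\mu$ has at most $d$ variables, with time indices between $0$ and $n+t-1$. These indices have at most $\kappa-1$ distinct positive differences. Two distinct shifts of $\mu$ are coprime unless their distance is such a difference. A greedy choice therefore gives $q$ pairwise coprime shifts $\sigma^j\mu$ with $0\le j\le(q-1)\kappa=\ell-t$.

We work in the $R+n$ variables of a window of length $\ell$. Modulo the ideal generated by the chosen $P_j$, every polynomial of degree at most $r$ reduces to a combination of monomials of degree at most $r$ divisible by none of the chosen $\sigma^j\mu$.

To count these monomials, note that failure to be divisible by $\sigma^j\mu$ is witnessed by one variable and its exponent. There are at most $d$ possible witnesses for each $j$, and witnesses for different $j$ involve different variables. This leaves $R+n-q=R-s$ other variables. The number of such monomials is thus at most $d^q\binom{r+R-s}{R-s}$.

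The polynomials of degree at most $r$ in $v_{[0,\ell-1]}$ form a space of dimension $\binom{r+R}{R}$, and
$$\binom{r+R}{R}\Big/\binom{r+R-s}{R-s}=\prod_{i=R-s+1}^{R}\Big(1+\frac ri\Big)>(3d)^s\ge d^{\,s+n}=d^q.$$
Hence a nonzero polynomial in this space lies in the ideal. It has the form (4), which contradicts the excitation assumption. ∎

### B. Proof of the Lower Bounds in Theorem 2(iii)

Both bounds use one construction. Let $\chi$ be a monic polynomial of degree $n$, and let $\sigma$ act on sequences as the forward shift. Consider the controllable system
$$\chi(\sigma)f=v^{(1)},\qquad y_k=x_k=(f_k,\dots,f_{k+n-1}),$$
driven by the first channel $v^{(1)}$ only. Fix $\ell$, $r$, and a nonempty set $S\subset\mathbb R$ with $|S|\le d$.

By concatenation, form a record in which $f$ takes values in $S$, and every word of $S^{\ell+n}$ occurs together with every word of $\{0,\dots,r\}^{(m-1)\ell}$ in the other channels. The polynomial $\prod_{s\in S}(f_0-s)$ is an annihilator, so this record is not $d$-informative.

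Suppose that a nonzero polynomial of degree at most $r$ vanishes on the windows of $\bar v$. It stays nonzero when the other channels are fixed at a suitable point of their grid. Consequently, $r^\star>r$ if the following holds for every $\ell$:

(∗) No nonzero polynomial $Q$ of degree at most $r$ vanishes on $\{\chi(\sigma)f:\ f\in S^{\ell+n}\}\subset\mathbb R^\ell$.

*First bound.* Take $\chi(\zeta)=(\zeta-2)^n$, $|S|=d$, and $r=(n+1)(d-1)$. The argument below is dual to a known relation between products of linear forms and the minimum distance of a code [14].

Suppose that $Q$ violates (∗). Since $\chi(\sigma):\mathbb R^{\ell+n}\to\mathbb R^\ell$ is onto, $Q(\chi(\sigma)f)$ is a nonzero polynomial in $f$. It is invariant under translation by the kernel $\mathcal K$ of this map. So is its homogeneous part of highest degree, $F=\sum_\beta F_\beta f^\beta$. The elements of $\mathcal K$ are the sequences $2^kp(k)$ with $\deg p<n$. They take arbitrary values on any $n$ coordinates.

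The Combinatorial Nullstellensatz [15] states that a polynomial cannot vanish on $S^{\ell+n}$ if one of its monomials of highest degree has all exponents below $|S|$. Thus every monomial of $F$ has an exponent at least $d$. Choose $\beta$ with $F_\beta\ne0$ that minimizes the excess
$$\sum_k\max\{\beta_k-d+1,\,0\},$$
and choose $i$ with $\beta_i\ge d$.

The set $J=\{k:\beta_k\ge d-1\}$ satisfies $|J|(d-1)<|\beta|\le r$, so $|J|\le n$. Pick $\omega\in\mathcal K$ with $\omega_i=1$ and $\omega_k=0$ on $J\setminus\{i\}$. The derivative of $F$ along $\omega$ vanishes. With $e_k$ denoting unit vectors, its coefficient of $f^{\beta-e_i}$ gives
$$\beta_iF_\beta+\sum_{k\notin J}\omega_k(\beta_k+1)F_{\beta-e_i+e_k}=0.$$
Every multi-index in the sum has smaller excess than $\beta$, so the sum is zero. This contradicts $F_\beta\neq0$ and proves (∗).

*Second bound.* Let $h$ be a large integer, $p=\lfloor\frac14\log_2h\rfloor$, and $r=ph$. We construct $S\subset\mathbb N$ with $|S|\le6h$ such that
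$$\forall\ell\ \ \forall\beta\in\mathbb N^\ell\text{ with }|\beta|\le r\ \ \exists s\in S:\quad s+\beta_1,\dots,s+\beta_\ell\in S. \tag{5}$$
This is a weighted variant of the universal sets of Alon, Bukh, and Sudakov [16].

Put each $y\in\mathbb N$ into $S$ independently with probability $\min\{1,2^{1-\lfloor y/h\rfloor}\}$. Then $S$ contains all integers in $[0,2h)$, and $\mathbb E|S|=3h$. So $|S|\le6h$ with probability at least $1/2$.

For a shift $0\le s<h$, only the set $J$ of values $\beta_i\ge h$ matters in (5). This set has at most $p$ elements, and their sum is at most $r$. Therefore
$$\mathbb P[s+J\subseteq S]\ge\prod_{b\in J}2^{-b/h}\ge2^{-p}\ge h^{-1/4}.$$
Since $|J-J|\le p^2$, at least $h/p^2$ of these translates can be chosen pairwise disjoint. There are at most $(r+1)^p$ possible sets $J$. The probability that (5) fails is hence at most
$$(r+1)^p\exp(-h^{3/4}/p^2),$$
which tends to zero as $h\to\infty$. The required set exists for all large $h$.

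Now take $h=\lfloor d/6\rfloor$ and $\chi(\zeta)=\zeta^{n-1}(\zeta-1)$. The partial sums of the window $\chi(\sigma)f$ are $f_{n-1+i}-f_{n-1}$, $1\le i\le\ell$, and they form linear coordinates on $\mathbb R^\ell$. By (5), the set in (∗) contains $\{\beta\in\mathbb N^\ell:|\beta|\le r\}$ in these coordinates. By Newton's forward difference formula, a polynomial of degree at most $r$ vanishing there is zero.

Thus $r^\star>ph$ once $d$ exceeds an absolute constant, and $ph$ is of order $d\ln d$. The remaining values of $d$ are covered by decreasing $c_0$. ∎

### C. Proof of Theorem 2(ii)

We first show that a determinant is the cheapest way to detect a common zero. Let $\Lambda=\{\alpha\in\mathbb N^n:|\alpha|\le d\}$. Split it into $\Lambda_-$, where $|\alpha|<d$, and $\Lambda_+$, where $|\alpha|=d$. Put $\psi(x)=(x^\alpha)_{\alpha\in\Lambda}$. Let $\Gamma=[\Gamma_-\ \Gamma_+]$ be an $N\times M$ matrix of indeterminates with columns $\Gamma_\alpha$, and give $\Gamma_{j\alpha}$ the weight $d-|\alpha|$.

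**Lemma 3 (Equations for a common zero).** Let $F(\Gamma)$ be a nonzero polynomial that vanishes whenever $\Gamma\psi(x)=0$ for some $x\in\mathbb C^n$. Then the weighted degree of $F$ is at least $\Delta$. If it equals $\Delta$, then $N\ge M$. □

*Proof.* We pass to an initial form, a device also used for resultants [17]. Introduce a second grading, called *energy*, in which $\Gamma_{j\alpha}$ has energy $\|\alpha\|^2$. Write $F=F_0+F_1+\cdots$, where $F_0\ne0$ has the least energy $e$ and $F_i$ has energy $e+i$.

Fix $\gamma\in\Lambda$. By assumption, the substitution
$$\Gamma_{\gamma}\mapsto-\sum_{\alpha\ne\gamma}\Gamma_{\alpha}\,x^{\alpha-\gamma} \tag{6}$$
turns $F$ into the zero Laurent polynomial. Give $x^\mu$ the energy $-2\gamma^\top\mu$. Then $\Gamma_{j\alpha}x^{\alpha-\gamma}$ has energy $\|\gamma\|^2+\|\alpha-\gamma\|^2$. Each factor replaced in (6) thus raises the energy by at least one.

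The part of energy $e$ after substitution is therefore $F_0|_{\Gamma_\gamma=0}$, and it must vanish. As $\gamma$ was arbitrary, every monomial of $F_0$ contains a variable from every column. Its weighted degree is at least $\sum_\alpha(d-|\alpha|)=\Delta$.

Suppose that $F$ has weighted degree exactly $\Delta$. Then $F_0$ is a linear form in each column $\Gamma_\gamma$ with $\gamma\in\Lambda_-$. Define $L_{\alpha\gamma}=\sum_j\Gamma_{j\alpha}\,\partial/\partial\Gamma_{j\gamma}$. For $\gamma\in\Lambda_-$, the part of energy $e+1$ after (6) gives
$$F_1|_{\Gamma_\gamma=0}-\sum_{\alpha\in\Lambda:\ \|\alpha-\gamma\|=1}x^{\alpha-\gamma}L_{\alpha\gamma}F_0=0.$$
The powers of $x$ are distinct, so $L_{\alpha\gamma}F_0=0$ for every term of this sum.

Each $\alpha\ne0$ is one unit step above some $\beta\in\Lambda_-$. If $\beta\neq0$, then $[L_{\alpha\beta},L_{\beta0}]=L_{\alpha0}$. Induction on $|\alpha|$ gives $L_{\alpha0}F_0=0$ for all $\alpha\ne0$. Thus $F_0$, as a linear form in the column $\Gamma_0$, vanishes on each of the other $M-1$ columns. If $N\le M-1$, these columns generically span $\mathbb C^N$, forcing $F_0=0$. Hence $N\ge M$. ∎

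*Proof of Theorem 2(ii).* Theorem 1 gives sufficiency. For necessity, we realize the situation of Lemma 3 in a record.

*Step 1: The system.* Since $|\Lambda_+|\ge n$, we have $m\ge n+|\Lambda_-|+1$. Reserve $n$ channels $b$, one channel $\xi_\alpha$ for each $\alpha\in\Lambda_-$, and one channel $\eta$. Take
$$x_{k+1}=Ax_k+b_k,\qquad y_k=x_k,\qquad A=\operatorname{diag}(a_1,\dots,a_n),$$
where the $a_i$ are reciprocals of distinct primes. With $\theta=(d-1,0,\dots,0)$, define the polynomial of degree $d$
$$P=\sum_{\alpha\in\Lambda_+}x^\alpha+\sum_{\alpha\in\Lambda_-}\xi_{0,\alpha}^{\,d-|\alpha|}x^\alpha+\eta_{t-1}\,x^\theta.$$
Fix $N\ge M-1$ and put $\ell=t+N-1$. Call a segment $(x_0,v_{[0,\ell-1]})$ *admissible* if $P_0=\dots=P_{N-1}=0$ on it and $x_j^\theta\ne0$ for $0\le j\le\ell$.

*Step 2: Joining segments.* Any finitely many admissible segments occur in one record annihilated by $P$. To see this, separate them by gaps of $t$ samples. In each gap, choose $b$ to keep $x^\theta\ne0$ and to reach the next initial state.

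The equation $P=0$ at time $k$ already holds if $k$ and $k+t-1$ lie in the same segment. Otherwise one of these times lies in a gap, so $\xi_{k,\theta}$ or $\eta_{k+t-1}$ is free. That variable enters only this equation, with coefficient $x_k^\theta\ne0$, and we solve for it.

Suppose that $(\ell,r)$ is sufficient. By Lemma 1, no such record is exciting of order $\ell$ and degree $r$. The polynomials of degree at most $r$ form a finite-dimensional space. Hence one nonzero $Q$ of degree at most $r$ vanishes on the inputs of all admissible segments.

*Step 3: Passing to coefficients.* Freeze all input variables except the $\xi_{j,\alpha}$ with $j<N$, at real values for which $Q$ stays nonzero. Write $x=x_0$, so that $x_j=A^jx+s_j$ with constant $s_j$. The equations $P_j=0$ express the $\xi_{j,\theta}$ rationally through $x$ and the other $\xi_{j,\alpha}$. The vanishing of $Q$ is thus a rational identity. It persists for all complex solutions with $x_j^\theta\ne0$.

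This solution set is invariant under multiplying any $\xi_{j,\alpha}$ by a $(d-|\alpha|)$-th root of unity. Group the monomials of $Q$ by the residues of their exponents modulo $d-|\alpha|$. Averaging over the roots of unity shows that each group vanishes on the set. A nonzero group is a monomial not involving any $\xi_{j,\theta}$, times a polynomial $G$ in
$$c_{j\alpha}=\xi_{j,\alpha}^{\,d-|\alpha|}.$$
If $c_{j\alpha}$ has weight $d-|\alpha|$, then $G$ has weighted degree at most $r$.

Expand $P_j=\sum_\alpha\Gamma_{j\alpha}x^\alpha$. For $\alpha\in\Lambda_+$, we get $\Gamma_{j\alpha}=(a^\alpha)^j$. Call this constant block $V$. For $\alpha\in\Lambda_-$, the coefficient $\Gamma_{j\alpha}$ is $(a^\alpha)^jc_{j\alpha}$ plus an affine function of the $c_{j\beta}$ with $|\beta|>|\alpha|$. This triangular change of variables is invertible and preserves weighted degree. We may therefore regard $G$ as a polynomial in $\Gamma_-$.

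Now $G$ vanishes on a nonempty Zariski open subset of
$$\{(\Gamma_-,x):\ [\Gamma_-\ V]\,\psi(x)=0\},$$
namely where all $x_j^\theta$ and all $c_{j\alpha}$ with $\alpha\ne\theta$ are nonzero. Solving for the column $\Gamma_0$ identifies the displayed set with an affine space. Hence $G$ vanishes on all of it.

*Step 4: Freeing the constant block.* The matrix $V$ is a Vandermonde matrix with distinct nodes $a^\alpha$, and $N\ge M-1\ge|\Lambda_+|$. It can therefore be completed to an invertible matrix $[V\ V']$. For indeterminate $\Gamma_+$, put
$$\Pi=[V\ V']\,[\Gamma_+\ V']^{-1},\qquad F(\Gamma)=\big(\det[\Gamma_+\ V']\big)^{1+\deg G}\,G(\Pi\Gamma_-).$$
Then $F$ is a polynomial, and setting $\Gamma_+=V$ shows that it is nonzero. Its weighted degree is at most $r$, because $\Pi$ mixes only entries within a column and $\Gamma_+$ has weight zero.

The polynomial $F$ vanishes wherever the determinant does. Elsewhere $\Pi\Gamma_+=V$, so $\Gamma\psi(x)=0$ implies $[\Pi\Gamma_-\ V]\psi(x)=0$ and hence $F(\Gamma)=0$.

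Lemma 3 now gives $r\ge\Delta$, and $N\ge M$ if $r=\Delta$. Thus no pair $(\ell,\Delta-1)$ with $\ell\ge t+M-2$ is sufficient, and neither is $(t+M-2,\Delta)$. Smaller orders and degrees are weaker conditions and fail as well. ∎
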